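# A Short Proof of Logarithmic Regret for Smoothed Online Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear thresholds cannot be learned online in the worst case, but they can be when each context has density at most $1/\sigma$ with respect to the uniform measure on the unit ball of $\mathbb R^d$. The main theorem of Block and Simchowitz (2022) states that, in the realizable case, an efficient algorithm has regret $O(d\log d+\log(T/\sigma))$ over $T$ rounds. We show that no learner satisfies this bound, because the second term needs a factor of $d$. We then give a short, elementary proof of the corrected theorem: an efficient, deterministic, parameter-free algorithm has regret at most $14d\log(36dT/\sigma)+14\log(1/\delta)$ with probability $1-\delta$, even against adaptively chosen labels. The rate is minimax optimal for $T\ge d^2$, and the proof extends in a few lines to $K$-class affine classification. The idea is to apply smoothness to the learner's own hyperplane, which removes the need to measure a disagreement region.

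## 1 Introduction

In online classification, a learner labels contexts $x_1,\dots,x_T$ one at a time and pays for each mistake. Even when the labels agree with a threshold on the line, an adversary can force $\Omega(T)$ mistakes by placing the contexts with ever greater precision (Littlestone, 1988). Smoothed online learning takes this precision away: each $x_t$ must be drawn from a distribution with density at most $1/\sigma$ relative to a base measure.

Block and Simchowitz (2022), henceforth [BS], studied realizable linear classification in this model, with the uniform base measure on the unit ball. Their central result (Theorem 5 in the arXiv numbering) states that predicting with the center of the John ellipsoid of the version space gives, with probability at least $1-\delta$,

$$
\mathrm{Reg}_T\le 136\,d\log d+34\log\frac{T}{\sigma}+34\log\frac1\delta+56. \tag{1.1}
$$

Their affine and $K$-class bounds (Corollary 8 and Theorem 11) are deduced from it. The argument bounds the disagreement region through tube formulas and surface areas of ellipsoids, and then runs a supermartingale analysis over epochs of growing length. We ask how much of this is needed.

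**Contributions.** We do not prove (1.1) as printed, because it is false. We prove it with a factor of $d$ on the term $\log(T/\sigma)$, and we show that this factor is necessary.

- An efficient variant of the algorithm of [BS] satisfies (1.1) with $34\log(T/\sigma)$ replaced by $14d\log(T/\sigma)$ (Theorem 4). As in [BS], the labels may be adaptive and the learner is not told $T$, $\sigma$ or $\delta$. Beyond elementary convexity and probability, the regret bound uses only John's theorem.
- Every learner makes $\Omega(d\log(T/d))$ mistakes in expectation, even on independent uniform contexts with a fixed target. This refutes (1.1). A second lower bound shows that $\log(1/\sigma)$ also needs the factor $d$ (Proposition 5).
- The unmodified algorithm of [BS] has regret $O(d\log(dT/(\sigma\delta)))$ against a fixed target. Against adaptive labels we obtain logarithmic regret for it too, but with $d^2$ in place of $d$ (Proposition 7).
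- For $K$-class affine classification, an efficient algorithm has regret $O(K^2d\log(dT/\sigma)+K^2\log(1/\delta))$ (Theorem 8).

Our learner relaxes each constraint of the version space by a slack $\gamma$. On a mistake with margin at least $\gamma$ it cuts the relaxed version space, and on any other mistake it lowers $\gamma$ slightly. Cuts are few because the body always contains the ball of radius $\gamma$ about the origin. The other mistakes are few because they require $x_t$ to land very near a hyperplane that was fixed before $x_t$ was drawn. We next describe the work on which this builds.

**Smoothed Online Learning.** The model is due to Rakhlin, Sridharan and Tewari (2011), and Haghtalab, Roughgarden and Shetty (2021) treated general VC classes against adaptive adversaries. From [BS] we take the problem, the use of the John ellipsoid and the reduction of $K$ classes to pairs. We are aware of no later proof or correction of (1.1).

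**Cutting Planes and Margins.** Maass and Turán (1994) obtained mistake bounds from cutting-plane methods, and the method of inscribed ellipsoids is due to Tarasov, Khachiyan and Erlikh (1988). That random perturbations create a margin goes back to Blum and Dunagan (2002); Block, Simchowitz and Tedrake (2023) use this fact for a fixed classifier in the online setting. For a fixed target these known ideas already give logarithmic regret, and we claim no novelty for that case (Proposition 7(i)). That argument does not apply when the target depends on the contexts. Our slack is related to the fattened knowledge sets of Liu, Paes Leme and Schneider (2021), which Guruganesh, Liu, Schneider and Wang (2021) applied to binary and multiclass classification.

**Learning Curves.** An error rate of order $d/t$ for halfspaces after $t$ uniform examples is classical (Opper and Haussler, 1991; see also Long, 1995). Our first lower bound is a self-contained version of this fact with explicit constants. It uses the standard comparison of the Bayes and Gibbs predictors (Haussler, Kearns and Schapire, 1994).

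Section 2 fixes the setting, and Section 3 contains the two ingredients of the upper bound. Section 4 applies them to linear thresholds and gives the lower bounds. Section 5 treats offsets and multiple classes.

## 2 Preliminaries

Let $\mathcal B^d$ be the closed unit ball of $\mathbb R^d$, let $\omega_d$ be its volume, and let $\mu_d$ be the uniform probability measure on it.

**Definition 1.** For $0<\sigma\le1$, a distribution $p$ on $\mathcal B^d$ is *$\sigma$-smooth* if $p(S)\le\mu_d(S)/\sigma$ for every measurable $S$.

Write $\mathcal H_t$ for the history through round $t$. In round $t$, Nature draws $x_t$, whose conditional law given $\mathcal H_{t-1}$ is $\sigma$-smooth. The learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t\in\{\pm1\}$. Nature is *realizable* if almost surely there is a unit vector $w^\star$ with $y_t\langle w^\star,x_t\rangle\ge0$ for all $t\le T$. (The constant classifier $w^\star=0$ is covered by Theorem 8.) The vector $w^\star$ may depend on the whole run. If it is chosen before play, we call it a *fixed target*. The regret is the number of mistakes,

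$$
\mathrm{Reg}_T=\sum_{t=1}^T\mathbb I\{\hat y_t\ne y_t\}.
$$

Our upper bounds use smoothness only through slabs. A slab of half-width $\varepsilon$ meets $\mathcal B^d$ in volume at most $2\varepsilon\omega_{d-1}$. Also $\omega_d\ge2\omega_{d-1}/d$, since the ball contains the double cone over an equatorial section. Hence, for every $\sigma$-smooth $p$, unit vector $u$ and $c\in\mathbb R$,

$$
p\{x:|\langle u,x\rangle-c|\le\varepsilon\}\le d\varepsilon/\sigma. \tag{2.1}
$$

We use the following form of John's theorem (John, 1948; see Ball, 1997). A convex body $W\subset\mathbb R^n$ contains a unique ellipsoid $a+A\mathcal B^n$ of maximal volume, its *John ellipsoid*, and

$$
W\subset a+nA\mathcal B^n. \tag{2.2}
$$

**Notation.** Norms are Euclidean, logarithms are natural unless marked, and $\mathrm{sign}(0)=1$. We write $\nu$ for the uniform probability measure on the sphere $S^{d-1}$. Arbitrary choices in algorithms are made by a fixed measurable rule.

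## 3 The Two Ingredients

We first show that a cut near the center of the John ellipsoid reduces its volume. We then use this to prove a general mistake bound, from which the binary and multiclass theorems both follow.

### 3.1 A Cutting Lemma

For cuts through the center, the following is the inequality of Tarasov, Khachiyan and Erlikh (1988); see also Khachiyan (1990). We adapt their argument to allow a small displacement.

**Lemma 2.** *Let $E=a+A\mathcal B^n$ be the John ellipsoid of a convex body $W$, and let $w\in a+\frac1{10}A\mathcal B^n$. Every ellipsoid $E'\subset W$ whose interior omits $w$ satisfies $\mathrm{vol}(E')\le e^{-1/13}\,\mathrm{vol}(E)$.*

*Proof.* After an affine change of coordinates, $E=-b+\mathcal B^n$ and $E'=b+D\mathcal B^n$ with $D$ symmetric positive definite, and $w=-b+q$ with $\|q\|\le1/10$. We must bound $\det D$. The support function $h$ of $W$ satisfies

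$$
h(u)+\langle b,u\rangle\ge\|u\|,\qquad h(u)-\langle b,u\rangle\ge\|Du\|.
$$

Adding gives $h(u)\ge\|\frac{I+D}2u\|$. Multiplying gives $h(u)^2\ge\|u\|\|Du\|+\langle b,u\rangle^2\ge u^\top(D+bb^\top)u$. So $W$ contains the ellipsoids $\frac{I+D}2\mathcal B^n$ and $(D+bb^\top)^{1/2}\mathcal B^n$. By maximality of $E$,

$$
\det\frac{I+D}2\le1,\qquad \det(D+bb^\top)=(1+b^\top D^{-1}b)\det D\le1. \tag{3.1}
$$

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $D$. If some $\lambda_i\le1/2$, the first inequality gives

$$
\det D\le\frac{\det D}{\left(\det\frac{I+D}2\right)^2}=\prod_i\frac{4\lambda_i}{(1+\lambda_i)^2}\le\frac89,
$$

since each factor is at most $1$. Otherwise $\|D^{-1}q\|\le1/5$. As $w$ is not interior to $E'$, we have $\|D^{-1}(q-2b)\|\ge1$, so $\|D^{-1}b\|\ge2/5$. Then $b^\top D^{-1}b\ge\frac12\|D^{-1}b\|^2\ge2/25$, and the second inequality gives $\det D\le25/27$. Finally, $8/9<25/27<e^{-1/13}$. ∎

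### 3.2 An Abstract Mistake Bound

Our base learner acts on feature vectors $z\in\mathcal B^n$.

> **Algorithm 1: Cutting planes with slack**
>
> **State.** A convex body $W$, initially $\mathcal B^n$, and a slack $\gamma$, initially $1$. Let $a$ be the center of the John ellipsoid of $W$, and let $v$ be a longest semi-axis vector, signed so that $\langle a,v\rangle\ge0$. The current weight vector is $w=a+v/10$.
>
> **classify$(z)$.** Return $\mathrm{sign}\langle w,z\rangle$.
>
> **update$(z,y)$**, called only when $y\ne\mathrm{classify}(z)$:
> - *Cut.* If $y\langle w,z\rangle\le-\gamma$, set $W\leftarrow W\cap\{u:y\langle u,z\rangle\ge-\gamma\}$.
> - *Tighten.* Otherwise, set $\gamma\leftarrow e^{-1/n}\gamma$.

The displacement $v/10$ keeps $w$ away from the origin. With the multiclass problem in mind, we allow some mistakes to go unreported.

**Proposition 3.** *Suppose that in each round $t\le T$, Algorithm 1 receives $z_t\in\mathcal B^n$ and at most one call $\mathrm{update}(z_t,y_t)$. Assume that:*

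*(a) given $\mathcal H_{t-1}$, the law of $z_t$ puts mass at most $L\varepsilon$ on $\{z:|\langle u,z\rangle|\le\varepsilon\}$, for all unit $u$ and all $\varepsilon>0$;*

*(b) almost surely, some unit vector $w^\star$ satisfies $y_t\langle w^\star,z_t\rangle\ge0$ in all rounds with an update.*

*Then the number $M$ of updates satisfies $\mathbb E\,e^{M/14}\le(1+35LT)^n$.*

*Proof.* Let $k_t$ be the number of tightenings in the first $t$ rounds, so that $\gamma=e^{-k_t/n}$ after round $t$. Let $N$ be the total number of cuts.

*Step 1: tightenings pay for cuts.* Since $\|z_t\|\le1$ and $\gamma$ never increases, $W$ always contains $\gamma\mathcal B^n$. After a cut, the old $w$ is not interior to the new $W$. By Lemma 2, each cut therefore multiplies the volume of the John ellipsoid by at most $e^{-1/13}$. Comparing volumes at the end gives $e^{-k_T}=\gamma^n\le e^{-N/13}$. Thus $M=N+k_T\le14k_T$.

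*Step 2: tightenings are unlikely.* By (b), $W$ always contains both $0$ and $w^\star$, so its diameter is at least $1$. By (2.2), $\|v\|\ge1/(2n)$. Since $\langle a,v\rangle\ge0$, it follows that $\|w\|\ge1/(20n)$. A tightening in round $t$ requires $-\gamma<y_t\langle w,z_t\rangle\le0$, where $w$ and $\gamma$ are determined by $\mathcal H_{t-1}$. By (a), its conditional probability is at most

$$
L\gamma/\|w\|\le20nL\,e^{-k_{t-1}/n}.
$$

*Step 3: summing over rounds.* Since $20(e-1)<35$, Step 2 gives

$$
\mathbb E[e^{k_t}\mid\mathcal H_{t-1}]\le e^{k_{t-1}}+35nL\,(e^{k_{t-1}})^{1-1/n}.
$$

Put $\Phi_t=(\mathbb E\,e^{k_t})^{1/n}$. Taking expectations and using Jensen's inequality,

$$
\Phi_t^n\le\Phi_{t-1}^n+35nL\,\Phi_{t-1}^{n-1}\le(\Phi_{t-1}+35L)^n.
$$

As $\Phi_0=1$, we get $\Phi_T\le1+35LT$. Step 1 finishes the proof. ∎

## 4 Linear Classification

We can now prove the corrected form of (1.1).

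**Theorem 4.** *Run Algorithm 1 with $n=d$ and $z_t=x_t$, updating on every mistake. Against any realizable $\sigma$-smooth adversary and for every horizon $T$, with probability at least $1-\delta$,*

$$
\mathrm{Reg}_T\le14\,d\log\frac{36\,dT}{\sigma}+14\log\frac1\delta.
$$

*Moreover, $\mathbb E\,\mathrm{Reg}_T\le14d\log(36dT/\sigma)$.*

*Proof.* By (2.1), Proposition 3 applies with $L=d/\sigma$ and gives $\mathbb E\,e^{\mathrm{Reg}_T/14}\le(36dT/\sigma)^d$. Apply Markov's inequality for the first claim and Jensen's inequality for the second. ∎

Since $14d\log(36d)\le136d\log d+56$ for all $d\ge1$, the only loss relative to (1.1) is in the coefficient of $\log(T/\sigma)$.

**Computational Efficiency.** The body $W$ is a ball intersected with at most $\mathrm{Reg}_T$ halfspaces. Its John ellipsoid is the solution of a log-determinant semidefinite program (Boyd and Vandenberghe, 2004, §8.4), which is solved once per cut. Like [BS], we state constants for exact solutions.

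An inscribed ellipsoid with $99\%$ of the maximal volume also suffices, with worse constants. The right sides in (3.1) become $0.99^{-1}$ and $0.99^{-2}$, so Lemma 2 holds with ratio $0.95$. Taking $E'$ to be the true John ellipsoid gives $\prod_i4\lambda_i/(1+\lambda_i)^2\ge0.98$. Hence every $\lambda_i<2$, and Step 2 loses at most a factor of $2$.

**Remark 1 (Directional smoothness).** If every one-dimensional projection of $x_t$ has conditional density at most $1/\sigma_{\rm dir}$, then Proposition 3 applies with $L=2/\sigma_{\rm dir}$. So realizable regret is logarithmic under this weaker assumption as well. The perceptron bound of [BS] under the same assumption tolerates label errors, but is polynomial in $T/\sigma_{\rm dir}$.

### 4.1 Lower Bounds

The next result shows that both $\log T$ and $\log(1/\sigma)$ must be multiplied by $d$.

**Proposition 5.** *Let $T\ge d\ge2$ and $0<\sigma\le1$. For every learner, possibly randomized, each of the following holds against some $\sigma$-smooth adversary with a fixed target:*

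$$
\text{(i)}\quad\mathbb E\,\mathrm{Reg}_T\ge\frac{d-1}{70}\log\frac Td,\qquad\quad
\text{(ii)}\quad\mathbb E\,\mathrm{Reg}_T\ge\frac14\min\Big\{T,\ (d-1)\log_4\frac{10^{-4}}{\sigma}\Big\}.
$$

We prove (i) here and (ii) in Appendix A.1. Both use a bound on spherical caps. The sine of the angle between a fixed unit vector $w$ and $w'\sim\nu$ has density proportional to $s^{d-2}(1-s^2)^{-1/2}$ on $[0,1]$. Substituting $s=rs'$ in the integral over $[0,r]$ gives

$$
\nu\{w':\sin\angle(w,w')\le r\}\le r^{d-1}\qquad(0\le r\le1). \tag{4.1}
$$

This set contains two antipodal caps of angular radius $r$, so each such cap has measure at most $r^{d-1}/2$.

*Proof of (i).* Draw $w^\star\sim\nu$, and draw the $x_t$ independently from $\mu_d$. It suffices to prove the bound on average over $w^\star$.

Fix $t\ge d$. The hyperplanes $x_1^\perp,\dots,x_t^\perp$ divide the sphere into at most

$$
2\sum_{i=0}^{d-1}\binom{t-1}{i}\le2\Big(\frac{et}{d-1}\Big)^{d-1}
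$$

cells (Cover, 1965). Given the first $t$ examples, $w^\star$ is uniform on the cell $V_t$ that contains it. Let $w'$ be a conditionally independent uniform point of $V_t$, and let $\theta=\angle(w^\star,w')$. Summing over the cells $V$,

$$
\mathbb P(\theta\le r\mid x_1,\dots,x_t)\le\sum_V\nu(V)\,\frac{r^{d-1}/2}{\nu(V)}\le\Big(\frac{etr}{d-1}\Big)^{d-1}.
$$

For $r=(d-1)/(2et)$ this is at most $1/2$. Hence $\mathbb E\,\theta\ge(d-1)/(4et)$.

Let $F$ be the fraction of $V_t$ that labels $x_{t+1}$ positively. Any learner errs in round $t+1$ with probability at least

$$
\mathbb E\min(F,1-F)\ge\mathbb E\,F(1-F)=\tfrac12\,\mathbb P(w^\star\text{ and }w'\text{ disagree on }x_{t+1})=\frac{\mathbb E\,\theta}{2\pi}\ge\frac{d-1}{70\,t},
$$

using $8\pi e<70$. Now sum over $d\le t<T$. ∎

**Corollary 6.** *No learner satisfies (1.1) for all $d$, $T$ and $\delta$, even when $\sigma=1$. For $d\ge2$ and $T\ge d^2$, the minimax expected regret is $\Theta(\min\{T,\ d\log(T/\sigma)\})$, and Algorithm 1 attains it.*

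*Proof.* With $\sigma=1$ and $\delta=1/T$, (1.1) would give $\mathbb E\,\mathrm{Reg}_T\le136d\log d+68\log T+57$. For $d=5000$, Proposition 5(i) gives $\mathbb E\,\mathrm{Reg}_T\ge71\log(T/d)$. These are incompatible for large $T$.

Now let $T\ge d^2$. The upper bound follows from Theorem 4 and $\mathrm{Reg}_T\le T$. Part (i) gives the lower bound $\Omega(d\log T)$, which suffices if $\sigma\ge10^{-8}$. If $\sigma<10^{-8}$, part (ii) gives $\Omega(\min\{T,d\log(1/\sigma)\})$, and we take the larger of the two bounds. ∎

The same comparison, with $K=2$ and $d=60000$, refutes the bound printed in Theorem 11 of [BS].

**Remark 2 (A gap in the earlier argument).** Lemma 4 of [BS] bounds the measure of the disagreement region by the volume plus the surface area of the version space, up to factors depending only on $d$. Consider the positive examples $(re_1\pm e_i)/2$ for $2\le i\le d$. Their version space is a convex subset of $[0,1]\times[-r,r]^{d-1}$, so its volume and surface area are $O_d(r^{d-2})$. It contains the two vectors $(e_1\pm re_2)/2$, which disagree on a set of measure $\frac2\pi\arctan r$. Letting $r\to0$ shows that the lemma fails for every $d\ge4$.

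### 4.2 The Algorithm Without Slack

The algorithm of [BS] keeps the exact version space $\{w\in\mathcal B^d:y_s\langle w,x_s\rangle\ge0\text{ for all }s\le t\}$. It starts from $e_1$ and moves to the center of the John ellipsoid of this set after each mistake. Its regret is also logarithmic.

**Proposition 7.** *Against a realizable $\sigma$-smooth adversary, the algorithm of [BS] satisfies each of the following with probability at least $1-\delta$:*

*(i) if the target is fixed, $\mathrm{Reg}_T\le1+13d\log\frac{2dT}{\sigma\delta}$;*

*(ii) in general, $\mathrm{Reg}_T\le1+13d^2\log\frac{4dT^2}{\sigma}+13d\log\frac{2d}{\delta^2}$.*

The proof is in Appendix A.2. We do not determine whether the factor $d^2$ is necessary for this algorithm.

## 5 Beyond Binary Classification

Proposition 3 handles offsets and multiple classes together. Put $z_t=(x_t,1)/\sqrt2\in\mathcal B^{d+1}$. Labels $y_t\in\{1,\dots,K\}$ are *realizable by a $K$-class affine classifier* if there are $w^1,\dots,w^K\in\mathbb R^{d+1}$, possibly depending on the whole run, such that each $y_t$ is the least index maximizing $\langle w^i,z_t\rangle$. This includes the affine thresholds and the $K$-class linear classifiers of [BS].

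> **Algorithm 2: $K$-class classification**
>
> For each pair $i<j$, keep a copy $\mathcal A_{ij}$ of Algorithm 1 with $n=d+1$. In round $t$, say that $i$ *beats* $j$ if $\mathcal A_{ij}.\mathrm{classify}(z_t)=1$, and that $j$ beats $i$ otherwise.
>
> Predict the class that beats all others if there is one, and class $1$ if not.
>
> On a mistake, choose one class that beat $y_t$. Update the copy for that pair on $z_t$, with the label favoring $y_t$.

**Theorem 8.** *Let $K\ge2$. Against any $\sigma$-smooth adversary that is realizable by a $K$-class affine classifier, and for every $T$, Algorithm 2 satisfies, with probability at least $1-\delta$,*

$$
\mathrm{Reg}_T\le7K^2\Big((d+1)\log\frac{176\,dT}{\sigma}+\log\frac1\delta\Big).
$$

*Proof.* If $y_t$ beats all other classes, it is predicted. So every mistake causes exactly one valid update, and $\mathrm{Reg}_T=\sum_{i<j}M_{ij}$, where $M_{ij}$ counts the updates of $\mathcal A_{ij}$. We check the hypotheses of Proposition 3 for $\mathcal A_{ij}$.

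We claim that (a) holds with $L=5d/\sigma$. This is trivial for $\varepsilon>1/5$, so let $\varepsilon\le1/5$ and let $(u,b)$ be a unit vector. The event in question is $|\langle u,x_t\rangle+b|\le\sqrt2\,\varepsilon$. If any point of $\mathcal B^d$ satisfies this inequality, then

$$
1\le\|u\|+|b|\le2\|u\|+\sqrt2/5,
$$

so $\|u\|\ge1/3$. The event is then a slab of half-width at most $5\varepsilon$, and (2.1) proves the claim.

For (b), note that $\mathcal A_{ij}$ receives the label $+1$ only when $y_t=i$, and $-1$ only when $y_t=j$. If $w^i\ne w^j$, take $w^\star=(w^i-w^j)/\|w^i-w^j\|$. If $w^i=w^j$, then class $j$ never occurs, and we take $w^\star=e_{d+1}$.

Let $P=\binom K2$. By convexity of the exponential and Proposition 3,

$$
\mathbb E\exp\Big(\frac{\mathrm{Reg}_T}{14P}\Big)\le\frac1P\sum_{i<j}\mathbb E\,e^{M_{ij}/14}\le\Big(\frac{176\,dT}{\sigma}\Big)^{d+1}.
$$

Markov's inequality and $14P\le7K^2$ finish the proof. ∎

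## A Proofs from Section 4

Neither proof in this appendix is needed for Theorems 4 and 8 or for the refutation of (1.1).

### A.1 Proof of Proposition 5(ii)

The adversary will play contexts that split the version space nearly evenly. For $V\subset S^{d-1}$ with $\nu(V)>0$, let $F(x)$ be the fraction of $w\in V$ with $\langle w,x\rangle>0$, and set

$$
U(V)=\{x\in\mathcal B^d:1/4\le F(x)\le3/4\}.
$$

**Lemma 9.** $\mu_d(U(V))\ge10^{-4}\,\nu(V)^{1/(d-1)}$.

*Proof.* Let $g,g'$ be standard Gaussian vectors in $\mathbb R^d$ and let $w,w'$ be uniform on $V$, all independent. Define

$$
x_\phi=g\cos\phi+g'\sin\phi,\qquad f(\phi)=F(x_\phi),\qquad Gu=(\langle g,u\rangle,\langle g',u\rangle).
$$

Almost surely $f$ is continuous and $f(\phi+\pi)=1-f(\phi)$. Let $\Lambda$ be the measure, within one period, of the $\pi$-periodic set $\{\phi:1/4\le f(\phi)\le3/4\}$. Each $x_\phi$ has a uniform direction, so $\mathbb E\Lambda=\pi\mu_d(U(V))$. We compare $\Lambda$ with $S=\sin\angle(Gw,Gw')$.

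First, we show that $\mathbb P(S\le\Lambda)\ge1/4$. Condition on $g,g'$. We may assume $\Lambda<\pi$, so that $f$ takes a value below $1/4$. By continuity there is an interval $[\alpha,\beta]$ of length less than $\pi$ with $f(\alpha)=1/4$, $f(\beta)=3/4$ and $1/4\le f\le3/4$ throughout. In particular $\beta-\alpha\le\Lambda$. At least half of the vectors $u\in V$ satisfy $\langle u,x_\alpha\rangle\le0<\langle u,x_\beta\rangle$. For each of them, $Gu$ is orthogonal to $(\cos\phi,\sin\phi)$ for some $\phi\in[\alpha,\beta]$. With probability at least $1/4$, both $w$ and $w'$ are of this kind, and then $S\le\beta-\alpha\le\Lambda$.

Next, we bound $S$ from below. Condition on $w,w'$, and let $\theta$ be their angle. Then $Gw=\xi$ and $Gw'=\xi\cos\theta+\zeta\sin\theta$ for independent standard planar Gaussians $\xi,\zeta$. If $\zeta_\perp$ is the component of $\zeta$ orthogonal to $\xi$, then

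$$
S=\frac{|\zeta_\perp|\sin\theta}{\|Gw'\|}\ge Q\sin\theta,\qquad Q=\frac{|\zeta_\perp|}{\sqrt{\|\xi\|^2+\|\zeta\|^2}}.
$$

The variable $Q$ is distributed as the absolute value of one coordinate of a uniform point of $S^3$. Its density is at most $4/\pi$, so $\mathbb P(Q\le1/16)\le1/12$. For $r=(\nu(V)/12)^{1/(d-1)}$, (4.1) gives $\mathbb P(\sin\theta\le r)\le1/12$.

Combining the three estimates, $\Lambda\ge r/16$ with probability at least $1/4-1/12-1/12=1/12$. Therefore

$$
\mu_d(U(V))\ge\frac{r}{192\pi}\ge\frac{\nu(V)^{1/(d-1)}}{2304\pi},
$$

and $2304\pi<10^4$. ∎

*Proof of Proposition 5(ii).* Draw $w^\star\sim\nu$, and let $V_t\subset S^{d-1}$ be the set of vectors consistent with the first $t$ examples. If $\mu_d(U(V_t))\ge\sigma$, Nature draws $x_{t+1}$ uniformly from $U(V_t)$. Otherwise it draws from $\mu_d$. This rule is $\sigma$-smooth. It depends only on past examples, so the posterior of $w^\star$ remains uniform on $V_t$.

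In a round of the first kind, any learner errs with conditional probability at least $1/4$, and $\nu(V_{t+1})\ge\nu(V_t)/4$. By Lemma 9 and induction, round $t+1$ is of the first kind whenever $10^{-4}\,4^{-t/(d-1)}\ge\sigma$, that is, for $0\le t\le(d-1)\log_4(10^{-4}/\sigma)$. Summing over these rounds proves the bound on average over $w^\star$, and hence for some fixed target. ∎

### A.2 Proof of Proposition 7

Suppose a unit vector $u$ satisfies $y_t\langle u,x_t\rangle\ge\kappa>0$ for all $t\le T$. Then every version space contains the ball of radius $\kappa/2$ about $u/2$. Each mistake after the first excludes the previously computed John center from the interior of the version space. Lemma 2 therefore gives

$$
\mathrm{Reg}_T\le1+13d\log(2/\kappa). \tag{A.1}
$$

It remains to find such a margin $\kappa$.

For (i), take $u=w^\star$. By (2.1) and a union bound, $\kappa=\sigma\delta/(dT)$ works with probability at least $1-\delta$.

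For (ii), we may assume $T\ge d$. Put $L=d/\sigma$. For any unit vector $u$ determined by $\mathcal H_{t-1}$, (2.1) gives

$$
\mathbb E\big[|\langle u,x_t\rangle|^{-1/2}\mid\mathcal H_{t-1}\big]\le\int_0^\infty\min(1,Ls^{-2})\,ds=2\sqrt L.
$$

Fix $t_1<\dots<t_d$, and let $u_j$ be a unit vector orthogonal to $x_{t_1},\dots,x_{t_{j-1}}$ and determined by them. Gram–Schmidt shows that $|\det(x_{t_1},\dots,x_{t_d})|\ge\prod_j|\langle u_j,x_{t_j}\rangle|$. Conditioning successively, we obtain

$$
\mathbb E\,|\det(x_{t_1},\dots,x_{t_d})|^{-1/2}\le(2\sqrt L)^d.
$$

Sum over the at most $T^d$ tuples and apply Markov's inequality. With probability at least $1-\delta$, all these determinants have absolute value at least $\Delta=\delta^2(4LT^2)^{-d}$.

On this event, let $p$ be the point of $C=\mathrm{conv}\{y_tx_t:t\le T\}$ nearest the origin. By realizability, the origin is not interior to $C$, so $p$ lies on the boundary of $C$. By Carathéodory's theorem, applied within a supporting hyperplane, $p$ is a convex combination of $d$ of the vectors $y_tx_t$. One of them has weight at least $1/d$. Replacing it by $p$ in their determinant and applying Hadamard's inequality gives $\|p\|\ge\Delta/d$.

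Since $p$ is the nearest point, $\langle p,y_tx_t\rangle\ge\|p\|^2$ for every $t$. Thus (A.1) applies with $u=p/\|p\|$ and $\kappa=\Delta/d$, which proves (ii). ∎
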